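\documentclass[11pt,letterpaper]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{result}{Result}

\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\lt}{\vartheta}
\newcommand{\xc}{X^\star}
\newcommand{\bd}{\mathrm{bd}}

\title{How Many Stray Edges Can a Planted Clique Cover Tolerate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph with a planted clique cover consists of disjoint cliques and some stray edges between them. We ask how many stray edges an adversary must add before the Lov\'asz theta function loses the planted cover, and how many before the cover stops being optimal. Suppose that the cliques have at least $n$ vertices, and that each vertex lies on at most $\Delta$ stray edges, at most $\mu$ of which lead to any one clique. We prove that the planted cover is the unique solution of the theta semidefinite program once $n>\Delta+\mu+16\mu\sqrt{\mu/\Delta}$, whatever the number of cliques. This is sharp up to the last term, since a second cover can appear at $n=\Delta+\mu$. When only $\Delta$ is bounded, we prove that the planted cover is minimum, even among fractional covers, whenever $n\ge 17\Delta/10$. The constant $17/10$ is best possible, whereas the theta function needs $n\ge2\Delta$ to certify optimality.
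\end{abstract}

\noindent\emph{Keywords}: clique cover, graph coloring, Lov\'asz theta function, exact recovery, independent transversal, fractional chromatic number

\section{Introduction}

The clique cover number $\overline\chi(G)$ of a graph $G=(\V,\E)$ is the least number of cliques that partition $\V$. Equivalently, it is the chromatic number of the complement of $G$. It is hard to compute, but convex relaxations often find a cover that has been planted in the graph. Hou, Soh and Varvitsiotis \cite{HSV} proved a guarantee of this kind for the Lov\'asz theta function. Its core is deterministic: a cover by $k$ cliques of equal size is recovered if every vertex is adjacent to at most a fraction of order $1/k^2$ of each other clique.

A deterministic guarantee can be compared with what is combinatorially possible. As edges are added, the planted cover eventually acquires a rival of the same size, and then a smaller one. Our question is the following. \emph{Under degree constraints, when is a planted clique cover necessarily the right answer, and does the theta function find it up to that point?}

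\paragraph{Sparse clique covers.} Throughout, $\V$ is partitioned into $k\ge2$ \emph{planted cliques} $\cc_1,\dots,\cc_k$. An edge between two different planted cliques is a \emph{stray edge}, and $e(v,\cc_l)$ is the set of edges from $v$ to $\cc_l$. For $0<c\le d$, we say that $G$ has the $(c,d)$-\emph{sparse clique cover} property if every vertex $v$ satisfies
\begin{equation}\tag{$(c,d)$-SCC}
\max_{l:\,v\notin\cc_l}\frac{|e(v,\cc_l)|}{|\cc_l|}\le c
\qquad\text{and}\qquad
\sum_{l:\,v\notin\cc_l}\frac{|e(v,\cc_l)|}{|\cc_l|}\le d .
\end{equation}
The first inequality is the $c$-SCC property of \cite{HSV}. The second bounds the total amount of noise at a vertex, and it lets us state results that do not depend on $k$.

We call $G$ an $(n,\Delta,\mu)$-\emph{instance} if all planted cliques have at least $n$ vertices, and each vertex lies on at most $\Delta$ stray edges, at most $\mu\le\Delta$ of which lead to any one planted clique. Such a graph has the $(\mu/n,\Delta/n)$-SCC property. Taking $\mu=\Delta$ amounts to bounding only the total.

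\paragraph{Lov\'asz theta function.} We use the semidefinite program (SDP)
\begin{equation}\tag{P}\label{P}
\lt(G)=\min\big\{t:\ X\succeq0,\ X_{vv}=t-1\text{ for all }v,\ X_{uv}=-1\text{ for all distinct non-adjacent }u,v\big\},
\end{equation}
which is the program of \cite{HSV} written in terms of its slack matrix. With $J$ the all-ones matrix, its dual is
\begin{equation}\tag{D}\label{D}
\lt(G)=\max\big\{\la J,Z\ra:\ Z\succeq0,\ \mathrm{tr}(Z)=1,\ Z_{uv}=0\text{ for all }uv\in\E\big\}.
\end{equation}
Lov\'asz \cite{Lov} proved that $\alpha(G)\le\lt(G)\le\overline\chi_f(G)\le\overline\chi(G)$. Here $\alpha$ is the stability number. The fractional clique cover number $\overline\chi_f$ is, by linear programming duality, the largest total of a nonnegative vertex weighting in which every clique weighs at most one.

The planted cover gives the feasible solution of \eqref{P} with $t=k$ and
\begin{equation}\label{eq:xstar}
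\xc=k\sum_{l}\bone_{\cc_l}\bone_{\cc_l}^T-J=\sum_{i<j}(\bone_{\cc_i}-\bone_{\cc_j})(\bone_{\cc_i}-\bone_{\cc_j})^T .
\end{equation}
We say that \emph{exact recovery} holds if $(k,\xc)$ is the only optimal solution of \eqref{P}. In that case the planted cover is also the only minimum clique cover.

\paragraph{Related work.} The closest result is \cite[Result 2]{HSV}, which gives exact recovery when
\[
c<\min\Big\{\frac14\Big(\frac{\min_l1/|\cc_l|}{\sum_l1/|\cc_l|}\Big)^2,\ \frac1{100}\Big\}.
\]
The right side is never larger than $1/(4k^2)$. In the complement graph, exact recovery is a statement about unique vector colorability. This has been established for structured families by Godsil, Roberson, Rooney, \v{S}\'amal and Varvitsiotis \cite{GRRSV}, and by Mirka, Smedira and Williamson \cite{MSW}. Random stray edges can be far denser than adversarial ones. For that setting see Coja-Oghlan \cite{CO}, and see Potechin and Xu \cite{PX} for the theta function of $G(N,1/2)$.

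The classical way to certify that the planted cover is minimum is an \emph{independent transversal}, that is, an independent set with one vertex in each planted clique. Haxell \cite{Hax} proved that one exists if $n\ge2\Delta$, as conjectured by Bollob\'as, Erd\H{o}s and Szemer\'edi \cite{BES}. Szab\'o and Tardos \cite{ST} showed that $2\Delta-1$ is not enough. For $\mu=o(\Delta)$, Loh and Sudakov \cite{LS} showed that $n\ge(1+o(1))\Delta$ suffices; see also \cite{GS}. The second-order term is not understood. Bohman and Holzman \cite{BH} showed that $\Delta+1$ does not suffice for $\mu=1$, and to our knowledge it is open whether $\Delta+O(1)$ does. For $\Delta$ large in terms of $\mu$, Haxell and Wdowinski \cite{HW} constructed instances with $n$ close to $\Delta+2\mu$ and no independent transversal.

Minimum degree conditions that force a multipartite graph to have a given chromatic number were considered by Lo, Treglown and Zhao \cite{LTZ}, as a tool for forcing complete subgraphs. We are not aware of earlier work that determines the threshold, uniform in $k$, for a $k$-partite graph to be $k$-chromatic, or that treats its fractional or semidefinite versions.

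\paragraph{Thresholds for recovery and optimality.} The basic obstruction to recovery is the rook's graph on a $k\times k$ board, with the rows as planted cliques. It has $c=1/k$ and $d=1-1/k$, and its columns form a second cover. So no method can go beyond the line $c+d=1$ in general. Our first result says that the theta function essentially reaches this line.

\begin{result}\label{res:1}
Let $G$ have the $(c,d)$-SCC property. Exact recovery holds if
\[
c+d+\min\Big\{16c\sqrt{c/d},\ \ c,\ \ d-c\Big\}<1 .
\]
It also holds, regardless of $d$, if $c<1/k$.
\end{result}

The last statement replaces the condition of \cite{HSV} by the optimal one, for all clique sizes. The main content of Result \ref{res:1} is the first term in the minimum, which is small enough to determine the threshold exactly in a wide range.

\begin{corollary}\label{cor:exact}
Let $\mu$ divide $\Delta$, and suppose that $\Delta>256\mu^3$ or $\Delta=\mu$. Then exact recovery holds for all $(n,\Delta,\mu)$-instances if and only if $n\ge\Delta+\mu+1$.
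\end{corollary}

By the examples of \cite{HW}, this range contains graphs with $\alpha(G)<k$. The corollary therefore cannot be obtained from a theorem about independent transversals.

We next ask when the planted cover is minimum, though perhaps not unique, given only the total $d$. Haxell's theorem gives $d\le1/2$, and uniqueness already fails at $d=1/2$. Optimality nevertheless survives well beyond this point.

\begin{result}\label{res:2}
If $G$ has the $(c,d)$-SCC property with $d\le10/17$, then $\overline\chi_f(G)=\overline\chi(G)=k$. Conversely, for every positive multiple $\Delta$ of $10$, some $(\frac{17}{10}\Delta-1,\Delta,\Delta)$-instance has $\overline\chi(G)<k$.
\end{result}

In terms of colorings, a $k$-partite graph with parts of size $n$ and minimum degree at least $(k-1-\frac{10}{17})n$ has fractional chromatic number $k$. No larger constant works for all $k$, even for the ordinary chromatic number. The theta function does not share this gain.

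\begin{result}\label{res:3}
For every integer $\Delta\ge2$, some $(2\Delta-1,\Delta,\Delta)$-instance has $\lt(G)<k$.
\end{result}

Together with \cite{Hax,ST}, these results give the best condition on $d$ alone for each of the following conclusions.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
exact recovery & $\alpha(G)=k$ & $\lt(G)=k$ & $\overline\chi_f(G)=k$ & $\overline\chi(G)=k$\\
\hline
$d<1/2$ & $d\le1/2$ & $d\le1/2$ & $d\le10/17$ & $d\le10/17$\\
\hline
\end{tabular}
\end{center}

\subsection{Proof Outline}

\paragraph{Step 1: A certificate by projection.} In Section \ref{sec:cert} we reduce to cliques of equal size and describe the dual certificates that we need. The idea of using a strictly complementary certificate, obtained by projecting the one for disjoint cliques, comes from \cite{HSV}. We analyze such a projection entrywise instead of in the Frobenius norm, and obtain exact recovery for $n>\Delta+2\mu$.

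\paragraph{Step 2: A certificate by conditioning.} The projection loses $\mu$ at each end of a stray edge. In Section \ref{sec:main} we replace it by a Schur complement, also known as a shorted operator \cite{And}. The correction term is then positive semidefinite, and the Schur product theorem bounds its cost by a single $\mu$ wherever the stray edges locally resemble a clique. A small multiple of the squared adjacency matrix pays for the other places.

\paragraph{Step 3: Weights chosen one clique at a time.} In Section \ref{sec:opt} we divide the unit budget of every clique of $G$ among the planted cliques that it meets. This splits the search for a fractional certificate into $k$ independent problems. The critical case is a planted clique made of pieces of sizes $\Delta$, $\Delta/2$ and $\Delta/5$, which lie in cliques meeting $2$, $3$ and $6$ planted cliques. The constant comes from
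\[
\tfrac12+\tfrac13+\tfrac16=1,\qquad 1+\tfrac12+\tfrac15=\tfrac{17}{10}.
\]
Similar arithmetic underlies the ratio $17/10$ of First Fit bin packing \cite{JDUGG}, although we know of no reduction between the two problems. Section \ref{sec:examples} contains the matching constructions.

\section{Dual certificates}\label{sec:cert}

\begin{lemma}\label{lem:twins}
To prove exact recovery, $\alpha(G)=k$, or $\overline\chi_f(G)=k$ under the $(c,d)$-SCC property, we may assume that all planted cliques have the same size $n$, divisible by any prescribed integer.
\end{lemma}

\begin{proof}
Let $n$ be a common multiple of the clique sizes and the prescribed integer. Form $G'$ by replacing each $v\in\cc_l$ by $n/|\cc_l|$ mutually adjacent copies. The ratios in the $(c,d)$-SCC property do not change, and neither do $\alpha$ and $\overline\chi_f$. Repeating rows and columns maps feasible solutions of \eqref{P} for $G$ injectively to feasible solutions for $G'$. This map preserves $t$ and sends the planted solution to the planted solution. So exact recovery for $G'$ implies it for $G$.
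\end{proof}

Until the end of Section \ref{sec:main}, all planted cliques have size $n$, and $\Delta=dn$, $\mu=cn$. Let $H$ be the adjacency matrix of the stray edges. Let $U$ be the matrix with columns $\bone_{\cc_l}/\sqrt n$, and put $\Pi=UU^T$ and $P=I-\Pi$. We write $\bd(M)$ for the block diagonal part of $M$ with respect to the planted cliques, $\circ$ for the entrywise product, and $\|M\|_{\max}$ for the largest absolute value of an entry.

An \emph{edge matrix} is a symmetric matrix supported on the stray edges. Every edge matrix $Y$ satisfies
\begin{equation}\label{eq:edge}
\bd(PYP)=0,\qquad \|Y\|_{\rm op}\le\Delta\|Y\|_{\max},\qquad
\|\Pi Y\|_{\max},\ \|Y\Pi\|_{\max},\ \|\Pi Y\Pi\|_{\max}\le\frac\mu n\|Y\|_{\max}.
\end{equation}

\begin{lemma}\label{lem:cert}
Let $\mu<n$. Suppose that a symmetric matrix $M$ and numbers $\gamma,\kappa>0$ satisfy
\[
MU=0,\qquad M\succeq\kappa P,\qquad \bd(M)=\gamma P,\qquad H\circ M=-\frac\gamma nH .
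\]
Then exact recovery holds.
\end{lemma}

\begin{proof}
The matrix $Z=M+\frac\gamma nJ$ vanishes on all edges of $G$. It has $\mathrm{tr}(Z)=\gamma nk$ and $\la J,Z\ra=\gamma nk^2$. Hence every feasible solution $(t,X)$ of \eqref{P} satisfies
\[
\gamma nk(t-k)=t\,\mathrm{tr}(Z)-\la J,Z\ra=\la X,Z\ra\ge\kappa\la X,P\ra\ge0 .
\]
So $t\ge k$. If $t=k$, then $XP=0$, which means that $X$ is constant on every block. The diagonal blocks equal $k-1$. Every other block contains a non-edge, and so equals $-1$. Thus $X=\xc$.
\end{proof}

\begin{proposition}\label{prop:2mu}
Exact recovery holds if $n>\Delta+2\mu$.
\end{proposition}

\begin{proof}
By \eqref{eq:edge}, the map $Y\mapsto H+H\circ(\Pi Y+Y\Pi)$ is a contraction on edge matrices with ratio $2\mu/n$. It preserves nonnegativity, so its fixed point $Y_0$ has entries in $[0,n/(n-2\mu)]$. We have
\[
H\circ(PY_0P)=H+H\circ(\Pi Y_0\Pi).
\]
On the stray edges of any one block, the right side is a constant that is at least $1$. Divide that block of $Y_0$ by $n$ times this constant. Since $P$ is block diagonal, the resulting edge matrix $Y$ has $H\circ(PYP)=H/n$, and $\|Y\|_{\rm op}\le\Delta/(n-2\mu)<1$. Apply Lemma \ref{lem:cert} with $M=P-PYP$ and $\gamma=1$.
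\end{proof}

\section{Exact recovery for graphs with the $(c,d)$-SCC property}\label{sec:main}

\subsection{The conditioned certificate}

\begin{theorem}\label{thm:main}
Exact recovery holds if $n>\Delta+\mu+16\mu\sqrt{\mu/\Delta}$.
\end{theorem}

Put $\epsilon=\mu/\Delta$. By Proposition \ref{prop:2mu} we may assume that $\sqrt\epsilon\le1/16$. Define
\[
\delta=3\sqrt\epsilon<\tfrac15,\qquad W=H/\Delta,\qquad L=I-W+\delta W^2 .
\]
The matrices $W$ and $W^2$ have entries in $[0,1/\Delta]$. In either one, each row sums to at most $1$, and its entries in any one planted clique sum to at most $\epsilon$. The eigenvalues $\lambda$ of $W$ lie in $[-1,1]$, where
\[
1-\lambda+\delta\lambda^2-\delta=(1-\lambda)(1-\delta-\delta\lambda)\ge0 .
\]
Hence $L\succeq\delta I$, and we may define
\[
\Gamma=(U^TLU)^{-1},\qquad R=LU\Gamma U^TL,\qquad S=L-R .
\]
Note that $0\prec\Gamma\preceq I/\delta$ and $R\succeq0$.

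\begin{lemma}\label{lem:S}
We have $SU=0$, $S\succeq\delta P$, $\bd(S)U=0$ and $\bd(S)\preceq(1+\delta\epsilon)P$.
\end{lemma}

\begin{proof}
The first claim follows from the definition of $\Gamma$. For the second, completing the square gives
\[
x^TSx=\min_{z\in\R^k}(x+Uz)^TL(x+Uz)\ge\delta\|Px\|^2 .
\]
As $S=PSP$ and $P$ is block diagonal, we have $\bd(S)=P\,\bd(S)P$, which gives the third claim. Finally, $\bd(S)\preceq\bd(L)=I+\delta\,\bd(W^2)$, and the nonnegative matrix $\bd(W^2)$ has row sums at most $\epsilon$. Multiplying by $P$ on both sides gives the last claim.
\end{proof}

The next lemma shows that $R$ is close to $\Pi$ in every entry.

\begin{lemma}\label{lem:R}
We have $n\|R-\Pi\|_{\max}\le0.4\,\delta$.
\end{lemma}

\begin{proof}
For $u\in\V$, define $q_u\in\R^k$ by $q_u(j)=\sum_{v\in\cc_j}(W-\delta W^2)_{uv}$. Its entries lie in $[-\delta\epsilon,\epsilon]$, and $\|q_u\|_1\le1+\delta$. Write $U^TLU=I-Q$. Then $Q$ is symmetric, and $Q\be_i$ is the average of $q_u$ over $u\in\cc_i$, so it obeys the same bounds. For $u\in\cc_i$, let $p_u=Q\be_i-q_u$. Then
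\[
\|p_u\|_2^2\le\|p_u\|_\infty\|p_u\|_1\le2(1+\delta)^2\epsilon\le3\epsilon .
\]
Row $u$ of $\sqrt n\,LU$ is $\be_i-q_u=\Gamma^{-1}\be_i+p_u$. So for $u\in\cc_i$ and $v\in\cc_j$,
\[
nR_{uv}=(\Gamma^{-1}\be_i+p_u)^T\Gamma(\Gamma^{-1}\be_j+p_v)=I_{ij}+Q_{ij}-q_u(j)-q_v(i)+p_u^T\Gamma p_v .
\]
Here $I_{ij}=n\Pi_{uv}$. The remaining terms have total absolute value at most $3\epsilon+3\epsilon/\delta=3\epsilon+\sqrt\epsilon\le1.2\sqrt\epsilon$.
\end{proof}

We want the certificate to equal $-1/\Delta$ on the stray edges. The amount that must be added to $S$ is the edge matrix
\[
N=-W-H\circ S=H\circ(R-\delta W^2).
\]

\begin{lemma}\label{lem:N}
We have $N\succeq-(\epsilon+\delta)I$ and $\|N\|_{\max}\le1.4\,\delta/\Delta$.
\end{lemma}

\begin{proof}
The second claim follows from Lemma \ref{lem:R}, since $\Pi$ vanishes on stray edges and $n\ge\Delta$. For the first, write
\[
N=\Delta\,W^2\circ R+F,\qquad F=\Delta\,(W-W^2)\circ R-\delta\,H\circ W^2 .
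\]
The matrix $W^2\circ R$ is positive semidefinite by the Schur product theorem. It therefore suffices to bound the absolute row sums of $F$ by $\epsilon+\delta$.

Fix $u$, and let $\tau\in[0,1]$ be the sum of row $u$ of $H\circ W^2$. Where $H_{uv}=1$, the entries $(W-W^2)_{uv}$ are nonnegative and sum to at most $1-\tau$. Where $H_{uv}=0$, they equal $-(W^2)_{uv}$, and their absolute values also sum to at most $1-\tau$. Over the planted clique containing $u$, their absolute values sum to at most $\epsilon$.

By Lemma \ref{lem:R}, $\Delta|R_{uv}|$ is at most $1+0.4\delta$ on that planted clique and at most $0.4\delta$ elsewhere. Therefore
\[
\sum_v|F_{uv}|\le\epsilon+0.4\delta\cdot2(1-\tau)+\delta\tau\le\epsilon+\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:edge}, the linear map $Y\mapsto H\circ(PYP)$ on edge matrices differs from the identity by an operator of norm at most $3\mu/n\le3\epsilon\le3/256$ with respect to $\|\cdot\|_{\max}$. The Neumann series gives an edge matrix $Y$ with $H\circ(PYP)=N$ and
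\[
\|Y-N\|_{\rm op}\le\Delta\cdot\frac{3\epsilon}{1-3\epsilon}\,\|N\|_{\max}\le4.3\,\delta\epsilon .
\]
Set $\gamma=n/\Delta$ and
\[
M=S+\big(\gamma P-\bd(S)\big)+PYP .
\]
Then $MU=0$, $\bd(M)=\gamma P$ and $H\circ M=H\circ S+N=-\frac\gamma nH$. By Lemmas \ref{lem:S} and \ref{lem:N}, we have $M\succeq\kappa P$ with
\[
\kappa=\delta+(\gamma-1-\delta\epsilon)-(\epsilon+\delta)-4.3\,\delta\epsilon=\frac n\Delta-1-\epsilon-15.9\,\epsilon^{3/2}>0 .
\]
Lemma \ref{lem:cert} completes the proof.
\end{proof}

\subsection{Proof of Result \ref{res:1}}

The two remaining cases follow quickly from independent transversals. We use the following weighted form of Haxell's theorem. Adding a constant to $f$ does not affect the statement, so the sign of the weights is immaterial.

\begin{theorem}[Aharoni, Berger and Ziv \cite{ABZ}]\label{thm:abz}
Let the vertex set $V$ of a graph of maximum degree at most $D$, where $D$ is a positive integer, be partitioned into parts of size $2D$. For every $f:V\to\R$ there is an independent transversal $T$ with $\sum_{v\in T}f(v)\ge\frac1{2D}\sum_{v\in V}f(v)$.
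\end{theorem}

\begin{proposition}\label{prop:it}
Exact recovery holds if $c<1/k$ or $d<1/2$.
\end{proposition}

\begin{proof}
Let $(t,X)$ be optimal for \eqref{P}, so that $t\le k$, and let $X$ be the Gram matrix of vectors $x_v$. An independent transversal $T$ satisfies $\|\sum_{v\in T}x_v\|^2=k(t-k)$. So if one exists, then $t=k$ and $\sum_{v\in T}x_v=0$ for every such $T$. As in Lemma \ref{lem:cert}, it then suffices to show that $x_u=x_v$ whenever $u,v$ lie in the same planted clique, say $\cc_1$.

Suppose that $c<1/k$. For $j=2,\dots,k$ in turn, choose $v_j\in\cc_j$ adjacent to none of $u,v,v_2,\dots,v_{j-1}$. These $j$ vertices exclude at most $jcn<n$ choices. Both $u$ and $v$ complete $\{v_2,\dots,v_k\}$ to an independent transversal, so $x_u=x_v$. The same forcing principle is used in \cite{MSW}.

Suppose that $d<1/2$. We may take $n$ so large that $D=\lfloor dn\rfloor\ge1$, and we have $n\ge2D+1$. Choose any $2D$ vertices from each planted clique. Apply Theorem \ref{thm:abz} to the stray edges among them, with $f$ equal to a coordinate of $x_v$ and then to its negative. It shows that the chosen vectors sum to zero. Comparing two choices that differ only by exchanging $u$ for $v$ gives $x_u=x_v$.
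\end{proof}

Result \ref{res:1} follows from Lemma \ref{lem:twins}, Theorem \ref{thm:main} and Propositions \ref{prop:2mu} and \ref{prop:it}.

\begin{proof}[Proof of Corollary \ref{cor:exact}]
Under either hypothesis, $\min\{16\mu\sqrt{\mu/\Delta},\,\Delta-\mu\}<1$. So Result \ref{res:1} applies when $n\ge\Delta+\mu+1$. For the converse, take the $k\times k$ rook's graph with $k=\Delta/\mu+1$, and replace each vertex by $\mu$ mutually adjacent copies. This is a $(\Delta+\mu,\Delta,\mu)$-instance with two different covers by $k$ cliques.
\end{proof}

\section{Optimality of the planted cover}\label{sec:opt}

In this section we prove the first half of Result \ref{res:2}. By Lemma \ref{lem:twins}, we may assume that all planted cliques have size $n=1.7\Delta$ and that each vertex lies on at most $\Delta$ stray edges. For a set $T\subseteq\V$ and a function $f$ on $T$, write
\[
m(T)=|T|/\Delta,\qquad f(T)=\frac1\Delta\sum_{v\in T}f(v).
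\]
We call $m(T)$ the \emph{measure} of $T$. It suffices to find $y\ge0$ with $y(\cc_l)=1$ for every $l$ and $y(K)\le1$ for every clique $K$.

\subsection{Reduction to a single planted clique}

The \emph{sides} of a clique are its nonempty intersections with the planted cliques. Fix a planted clique $\cc$. A clique $K$ that meets $\cc$ is \emph{narrow} if it has two sides, and \emph{wide} if it has at least three. In both cases we write
\[
A=K\cap\cc,\qquad B=K\setminus\cc,\qquad a=m(A),\qquad b=m(B).
\]
For a narrow clique, put $u=1-a$ and $w=\max\{0.7-b,0\}$, and call $s=u+w$ its \emph{slack}. For a wide clique, call $x=a+b-1$ its \emph{excess}. The same quantities for a clique $K_j$ carry the subscript $j$.

\begin{proposition}\label{prop:local}
There is a function $g:\cc\to[0,2/3]$ with $g(\cc)=0.3$ such that, with $y=(1+g)/2$,
\begin{align}
g(A)&\le s&&\text{for every narrow clique},\tag{N}\label{N}\\
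y(A)&\le a/(1+x)&&\text{for every wide clique}.\tag{W}\label{W}
\end{align}
\end{proposition}

\begin{proof}[Proof of the first half of Result \ref{res:2}]
Apply Proposition \ref{prop:local} to every planted clique. Then $y(\cc_l)=(1.7+0.3)/2=1$, which also handles cliques with one side. If $K$ has at least three sides, summing \eqref{W} over its sides gives $y(K)\le1$.

Suppose that $K$ has two sides $A,B$ with $b\le a$. If $b\ge0.7$, then \eqref{N} gives $y(A)\le1/2$ and, by symmetry, $y(B)\le1/2$. If $b<0.7$, then \eqref{N} gives $y(A)\le(1.7-b)/2$, while $g(B)\le0.3$ gives $y(B)\le(b+0.3)/2$. In both cases $y(K)\le1$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:local}}

Say that $K$ \emph{overlaps} $K_j$ if $B\cap B_j\ne\emptyset$. Say that $K$ \emph{crosses} $K_j$ if $B\cap B_j=\emptyset$ and $A\cap A_j\neq\emptyset$. The degree bound gives $a,b\le1$ and the following facts.
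\begin{itemize}
\item[(F1)] If $K$ overlaps $K_j$, then $m(A\cup A_j)\le1$.
\item[(F2)] If $K$ crosses $K_j$, then $b+b_j\le1$. If both are narrow, it follows that $s\ge0.4-w_j$.
\item[(F3)] Every side of a wide clique has measure at least $x$. Consequently $x\le1/2$ and $b\ge2x$. Moreover, each vertex of $B$ is adjacent to a whole other side in $B$, so its neighbors in $\cc$ have measure at most $1-x$.
\end{itemize}

Call a narrow clique \emph{critical} if $s<0.3$. A critical clique has $a>0.7$ and $b>0.4$. Since $g(\cc)=0.3$, we need to check \eqref{N} only for critical cliques. Since $y\le5/6$, we need to check \eqref{W} only when $x>0.2$. If $g\le1/3$, then $y\le2/3$ and \eqref{W} always holds.

If no narrow clique has slack below $3/17$, the constant function $g=3/17$ works. Otherwise let $K_1$ be a narrow clique of least slack, so that $s_1=u_1+w_1<3/17$.

\paragraph{Case 1: some critical clique $K_2$ has $A_2\cap A_1=\emptyset$.} Let $E=\cc\setminus(A_1\cup A_2)$ and $\ell=m(E)=0.7+u_1-a_2$. As $K_2$ is critical, $w_2<a_2-0.7=u_1-\ell$. In particular $\ell<u_1$, and so
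\begin{equation}\label{eq:w}
w_1,\,w_2\le s_1-\ell .
\end{equation}
Set $g=s_1/a_1$ on $A_1$, $g=(0.3-s_1)/a_2$ on $A_2$, and $g=0$ on $E$. Then $g(\cc)=0.3$. The first two values lie in $[0.7s_1,\,3/7]$, because $1.7s_1<0.3$.

Let $K$ be critical. If $A$ misses $A_2$, then $g(A)\le s_1\le s$. If $A$ misses $A_1$, then $a\le0.7+u_1$, and $g(A)\le0.3-s_1\le1-a\le s$. Suppose that $A$ meets both. Then $K$ cannot overlap both $K_1$ and $K_2$, since (F1) would give
\[
a\le m(A\setminus A_1)+m(A\setminus A_2)\le u_1+u_2<0.6 .
\]
So $K$ crosses one of them, and $s\ge0.4-s_1+\ell$ by (F2) and \eqref{eq:w}. As $m(\cc\setminus A)\ge0.7$ and $0.51s_1<0.1$,
\[
g(A)\le0.3-0.7s_1(0.7-\ell)\le0.3-0.49s_1+\ell\le s .
\]
This proves \eqref{N}.

Since $y\le5/7$, condition \eqref{W} holds when $x\le0.4$. Let $K$ be wide with $x>0.4$, and let $j\in\{1,2\}$. Then $K$ does not cross $K_j$, because $b+b_j>1$. It does not overlap $K_j$, because (F3) would give $a_j\le1-x<0.6$. Hence $A\subseteq E$, where $y=1/2$, and \eqref{W} holds.

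\paragraph{Case 2: every critical clique meets $A_1$.} We claim that it suffices to find $g$ satisfying \eqref{W} and
\begin{equation}\label{eq:suff}
w_1\le g\le2/3,\qquad g(\cc)\ge0.3,\qquad g(A_1)+u_1\max g\le s_1 .
\end{equation}
Indeed, $1.7w_1<0.3$, so we can lower $g$ towards the constant $w_1$ until $g(\cc)=0.3$. This preserves \eqref{W} and \eqref{eq:suff}. Every critical clique overlaps or crosses $K_1$. If it overlaps $K_1$, then $m(A\setminus A_1)\le u_1$ by (F1), and so $g(A)\le s_1\le s$. If it crosses $K_1$, then $g(A)\le0.3-0.7w_1\le0.4-w_1\le s$ by (F2). This proves the claim.

Let $D=\cc\setminus A_1$, so that $m(D)=0.7+u_1$. If $s_1\ge1/15$, set $g=1/3$ on $D$ and $g=(w_1+2u_1/3)/a_1$ on $A_1$. The latter value lies in $[w_1,3/14]$, so $g\le1/3$ and \eqref{W} holds. Also $g(\cc)=7/30+s_1\ge0.3$, and \eqref{eq:suff} follows.

From now on, let $s_1<1/15$. Set $g=(w_1+u_1/3)/a_1\in[w_1,1/14]$ on $A_1$. A wide clique with $x>0.2$ does not cross $K_1$, because $b>0.4$ and $b_1>0.6$. It does not overlap $K_1$, because $a_1>0.8>1-x$. So it has $A\subseteq D$. It remains to define $y$ on $D$ so that these cliques satisfy \eqref{W} and
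\begin{equation}\label{eq:rest}
3/5\le y\le5/6,\qquad y(D)\ge1/2+u_1/3 .
\end{equation}
These bounds give $1/5\le g\le2/3$ on $D$ and $g(D)\ge0.3-u_1/3$, and hence \eqref{eq:suff}.

\paragraph{Defining $y$ on $D$.} If no wide clique has excess above $0.4$, take $y=5/7$. Otherwise let $K_3$ be a wide clique of largest excess, so that $0.4<x_3\le0.5$. By (F3) it has exactly three sides. Let $T$ be the smaller of the two sides in $B_3$. For each vertex of $T$, the neighbors in $\cc$ have measure at most $1-b_3/2$. Hence
\[
\zeta=(1-b_3)/2\qquad\text{and}\qquad\eta=1-b_3/2-a_3
\]
are nonnegative. In these terms $a_3=0.5+\zeta-\eta$ and $x_3=0.5-\zeta-\eta$, so $\zeta+\eta<0.1$. Put
\[
\beta=\frac1{1.2+u_1+\eta},\qquad\beta_0=\frac1{1+x_3},\qquad\beta'=\Big(1-\frac\eta2\Big)\beta_0 .
\]
Then $3/5\le\beta'\le\beta_0\le\beta\le5/6$. We set $y=\beta'$ on $A_3$ and $y=\beta$ on $D\setminus A_3$.

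\paragraph{Checking \eqref{W}.} Let $K$ be wide with $0.2<x\le x_3$. If $A$ misses $A_3$, then
\[
x\le a\le m(D\setminus A_3)=0.2+u_1+\eta-\zeta ,
\]
so $\beta\le1/(1+x)$, as required.

Suppose that $A$ meets $A_3$. As $b+b_3>1$, the clique $K$ overlaps $K_3$, and (F3) gives $a\le1-x_3<0.6$. If $B$ missed $T$, the degree bound at a vertex of $A\cap A_3$ would give $b\le1-m(T)<0.6$, contradicting $x>0.2$. So $B$ meets $T$, and therefore $m(A\setminus A_3)\le\eta$. It follows that $y(A)\le\beta'a+(\beta-\beta')\eta$. Since $a\ge x$ and $\beta'\le1/(1+x)$, it is enough to show that
\begin{equation}\label{eq:concave}
\beta'(x-\eta)+\beta\eta\le\frac x{1+x}\qquad\text{for }0.2\le x\le x_3 .
\end{equation}
The right side is concave in $x$, so we check the endpoints. At $x=0.2$ the left side is at most $0.2\beta\le1/6$. At $x=x_3$, inequality \eqref{eq:concave} reads $(\beta-\beta_0)\eta\le\frac\eta2\beta_0(x_3-\eta)$. This holds because $x_3-\eta\le0.5$ and so
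\[
\beta-\beta_0=\beta\beta_0(x_3-\eta-0.2-u_1)\le\tfrac56\beta_0(x_3-\eta-0.2)\le\tfrac12\beta_0(x_3-\eta).
\]

\paragraph{Concluding the proof.} We have
\[
y(D)=\Big(1-\frac\eta2\Big)\frac{0.5+\zeta-\eta}{1.5-\zeta-\eta}+\frac{0.2+u_1+\eta-\zeta}{1.2+u_1+\eta}.
\]
The derivative of this expression in $\zeta$ is at least
\[
\frac{(2-\eta)(1-\eta)}{(1.5-\eta)^2}-\frac56=\frac16-\frac1{(3-2\eta)^2}>0,
\]
so it suffices to treat $\zeta=0$. Using $\eta<0.1$ and $u_1<1/15$, the two terms are then
\begin{align*}
\frac13-\eta\Big(\frac12+\frac1{9-6\eta}\Big)&\ge\frac13-\frac58\eta,\\
\frac16+\frac\eta{1.2(1.2+\eta)}+\frac{u_1}{(1.2+\eta)(1.2+\eta+u_1)}&\ge\frac16+\frac58\eta+\frac{u_1}3 .
\end{align*}
Adding them gives \eqref{eq:rest}, and Proposition \ref{prop:local} is proved.\qed

\section{Extremal instances}\label{sec:examples}

\subsection{A smaller cover just below $17\Delta/10$}

We start from pieces of sizes $\Delta$, $\Delta/2$ and $\Delta/5$, with one vertex removed. The saved vertices are passed along a sequence of planted cliques until a whole piece disappears.

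\begin{proof}[Proof of the second half of Result \ref{res:2}]
Let $\Delta=10r$ and $k_j=6\cdot10^{2r-1-j}$. Each planted clique has $17r-1$ vertices and is divided into three pieces, as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Type & Range & Number of planted cliques & Sizes of the pieces\\
\hline\hline
$j$ & $0\le j\le2r-1$ & $k_j$ & $10r,\ \ 5r+j,\ \ 2r-1-j$\\
\hline
$j'$ & $0\le j\le2r-2$ & $k_j/5=2k_{j+1}$ & $10r,\ \ 5r-1-j,\ \ 2r+j$\\
\hline
\end{tabular}
\end{center}
The only empty pieces are the third pieces of the six cliques of type $2r-1$. We partition the other pieces into groups.
\begin{itemize}
\item The first pieces are grouped in pairs. This is possible because all the counts are even.
\item The second pieces of type $0$ are grouped in triples. For $0\le j\le2r-2$, each second piece of type $j+1$ is grouped with two of type $j'$.
\item For $0\le j\le 2r-2$, each third piece of type $j'$ is grouped with five of type $j$.
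\end{itemize}
Add the stray edges that turn each group into a clique. A vertex in a pair or a triple lies on at most $10r$ of them. A vertex in a group of six lies on at most $4(2r-1-j)+2r+j<10r$. The groups cover $\V$, and their number is
\[
\frac k2+\frac k3+\frac{k-6}6=k-1 .\qedhere
\]
\end{proof}

\subsection{Proof of Result \ref{res:3}}

As in the constructions of \cite{ST,HW}, the stray edges form disjoint copies of $K_{\Delta,\Delta}$, and leftover vertices are collected into further parts. We arrange the copies in a cycle, which makes the obstruction visible to the SDP.

Let $n=2\Delta-1$. For $i\in\mathbb Z_{2n}$, take a copy of $K_{\Delta,\Delta}$ with vertex classes $A_i$ and $B_i$. Let $\cc_i$ be $A_i\cup B_{i+1}$ with one vertex removed. The removed vertex is taken from $A_i$ for $n$ values of $i$, and from $B_{i+1}$ for the other $n$ values. The removed vertices of the first kind form a further planted clique $\cc_A$, and those of the second kind form $\cc_B$. This is an $(n,\Delta,\Delta)$-instance with $k=2n+2$.

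Suppose that $\lt(G)=k$. Let $Z$ be optimal for \eqref{D}, and write it as the Gram matrix of vectors $z_v$. These vectors are orthogonal along the edges of $G$. We have $\la\xc,Z\ra=k-\la J,Z\ra=0$. By \eqref{eq:xstar}, the vectors in every planted clique therefore have the same sum $z$. Moreover $z\ne0$, because $k^2\|z\|^2=\la J,Z\ra=k$.

Let $a_i$ be the sum of the vectors in $A_i\cap\cc_i$, and let $b_{i+1}=z-a_i$ be their sum in $B_{i+1}\cap\cc_i$. The planted edges give $a_i\perp b_{i+1}$, and the stray edges give $a_i\perp b_i$. Subtracting, we get $\la a_i,a_i-a_{i-1}\ra=0$. Summing around the cycle gives $\sum_i\|a_i-a_{i-1}\|^2=0$. So all the $a_i$ equal one vector $a$, and all the $b_i$ equal $b=z-a$.

Each vertex of $\cc_A$ is adjacent to all of some $B_i$, so its vector is orthogonal to $b$. Summing over $\cc_A$ gives $z\perp b$. In the same way, $\cc_B$ gives $z\perp a$. Then $\|z\|^2=\la z,a+b\ra=0$, a contradiction.\qed

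\medskip
For $\Delta\ge4$ we have $2\Delta-1\ge1.7\Delta$. By Result \ref{res:2}, these graphs then satisfy $\lt(G)<\overline\chi_f(G)=\overline\chi(G)=k$.

\section{Future directions}

\paragraph{The line $c+d=1$.} Result \ref{res:1} reaches this line when $d=c$ and when $d=(k-1)c$. It comes within $o(c)$ of the line as $c/d\to0$. We have not been able to remove the error term for the other ratios, and we do not know whether $c+d<1$ always implies exact recovery. Our arguments at the two ends are quite different, since we know no proof of the case $d=c$ that avoids independent transversals.

\paragraph{Dependence on the number of cliques.} The instances that attain the constant $17/10$ have a number of planted cliques that is exponential in $\Delta$. It would be interesting to know how fast the threshold for a fixed $k$ approaches $17/10$ as $k$ grows, and whether the fractional and integral thresholds agree for every $k$.

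\end{document}
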